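\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\spnewtheorem*{assumption}{Assumption}{\bfseries}{\itshape}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\mathbb}
\newcommand{\wh}{\widehat}
\newcommand{\mix}{\boldsymbol\alpha}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning From Strongly Mixing Data: Exact Minimax Rates for Multiclass Plug-in Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of multiclass classification from strongly mixing data under H\"older smoothness $\beta$, the strong density assumption, and a margin assumption with exponent $\alpha \le d/\beta$. One equation gives the rate, up to constants, for exponential, subexponential and all polynomial mixing rates. Exponential mixing costs an explicit power of $\log n$, which is unavoidable when $\alpha>0$. Under polynomial mixing, the rate has a phase transition where the mixing coefficients cease to be summable. The one-vs-all plug-in classifier attains these rates with constants free of the number of classes. With a data-driven bandwidth, it does so without knowing the mixing rate or the margin exponent. We also obtain the exact rate when the data are both mixing and drifting.
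\end{abstract}

\section{Introduction}

Plug-in classifiers can converge faster than $n^{-1/2}$ when the labels are not too noisy. For iid binary data in $\bb R^d$ with a $\beta$-H\"older regression function, Audibert and Tsybakov \cite{AT} proved the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ under the strong density assumption and the margin assumption \cite{Ts04} with exponent $\alpha$. They also showed that this rate is optimal when $\alpha\beta\le d$. Dinh, Ho, Cuong, Nguyen and Nguyen \cite{Dinh} extended the upper bound to one-vs-all multiclass classifiers and non-iid data. If the strong mixing coefficients are at most $C_1\exp(-C_2k^{C_3})$, their main theorem gives the same rate with $n$ replaced by an effective sample size $n_e\asymp n^{C_3/(C_3+1)}$.

That theorem loses a power of $n$, requires exponential mixing, and has no accompanying lower bound. In this paper, we find the correct effective sample size and prove matching upper and lower bounds. For exponential mixing and $\alpha>0$, it is $n/(\log n)^{1/C_3}$. For coefficients of order $k^{-\gamma}$, the minimax excess risk is of order
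\[
n^{-\frac{\beta(1+\alpha)}{2\beta+d+\alpha\beta/\gamma}}\quad\text{if }\gamma>1,
\qquad\qquad
n^{-\frac{\beta(1+\alpha)}{\beta+d+(1+\alpha)\beta/\gamma}}\quad\text{if }\gamma<1,
\]
and a logarithm appears at $\gamma=1$. The upper bounds hold for all $\alpha$ and $\beta$. The lower bounds hold in the range $\alpha\beta\le d$ of \cite{AT}. We also give a bandwidth rule that adapts to the mixing rate and to $\alpha$ at no cost in the rate, and we replace the drift condition of \cite{Dinh} by a sharp one.

The effective sample size depends on the margin exponent. The reason is that the difficult region of the input space has small probability, so a sequence can repeat observations there for a long time and still have small mixing coefficients. Our lower bound is built on this effect. For the upper bound, we show that the effect cannot occur at too many inputs at once. The main tool is a deviation inequality that is integrated over the inputs and needs only strong mixing.

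Learning from exponentially strongly mixing data was studied in \cite{SC,HS}, with the effective sample size that comes from the Bernstein inequality of \cite{MM}. The sharper inequalities of Merlev\`ede, Peligrad and Rio \cite{MPR09,MPR11} can reduce such losses to logarithms, and Kengne and Wade \cite{KW} obtained iid rates up to logarithms for neural networks with the logistic loss when $C_3\ge1$. Thus, for exponential mixing, our contribution is the exact power of the logarithm and its necessity. Under stronger notions of mixing, Deb and Mukherjee \cite{DM} gave upper bounds for empirical risk minimization with polynomially decaying coefficients, including classification under a margin condition, and Ziemann et al.\ \cite{ZTPM} gave conditions under which regression avoids a reduction of the sample size. Lower bounds in terms of the mixing time of a Markov chain appear in \cite{Nag,SAS}. We know of no earlier result that identifies the minimax rate of the present problem as a function of the mixing coefficients.

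Several ideas in the proofs have earlier sources. The observation that integrated variances behave better than pointwise ones under mixing is due to Viennet \cite{Vi} and Rio \cite[Chap.~1]{Rio}. Our deviation inequality is modeled on Rio's Fuk--Nagaev inequality \cite[Chap.~6]{Rio}. Its proof uses a covariance inequality of Dehling and Philipp \cite{DP} and Cantor-type blocks as in \cite{MPR09}. Sequences that stay at one point for a random time are classical extremal examples \cite{DMR}, and the bandwidth rule is a variant of Lepski's method \cite{LMS}.

\section{Preliminaries}

\subsection{Settings}

A test example $(X,Y)$ has distribution $\mb P$ on $\bb R^d\times\{1,\ldots,m\}$, where $m\ge2$, and is independent of the training data. Let $\mb P_X$ be the law of $X$ and $\eta_j(x)\triangleq\mb P(Y=j\mid X=x)$. The risk $R(f)\triangleq\mb P(Y\ne f(X))$ is minimized by $f^*(x)\triangleq\arg\max_j\eta_j(x)$. Conditioning on $X$ shows that the excess risk of a trained classifier $\wh f_n$ is
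\begin{equation}\label{eq:excess}
\mc E(\wh f_n)\triangleq\mb ER(\wh f_n)-R(f^*)=\mb E\int\big[\eta_{f^*(x)}(x)-\eta_{\wh f_n(x)}(x)\big]\,d\mb P_X(x).
\end{equation}

The training data are the first $n$ terms of a sequence $Z_i=(X_i,Y_i)$ in which every $X_i$ has law $\mb P_X$. We write $\Pr$ for probabilities concerning this sequence, and put
\[
\eta_j^i(x)\triangleq\Pr(Y_i=j\mid X_i=x),\qquad
\rho_n\triangleq\max_j\Big\|\frac1n\sum_{i=1}^n\eta^i_j-\eta_j\Big\|_\infty .
\]
Thus $\rho_n=0$ for a stationary sequence with marginal $\mb P$. None of our lemmas assumes stationarity.

We use the smoothness and density assumptions of \cite{AT,Dinh}. Let $p$ be the largest integer strictly less than $\beta>0$. Each $\eta_j$ belongs to the H\"older class $\Sigma(\beta,L,\bb R^d)$: it is $p$ times continuously differentiable, and at every $x'$ it differs from its Taylor polynomial of degree $p$ at $x$ by at most $L\|x'-x\|^\beta$. The strong density assumption says that $\mb P_X$ has a density $\mu$ that vanishes outside a compact set $A$, that $0<\mu_{\min}\le\mu\le\mu_{\max}$ on $A$, and that
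\[
|A\cap B(x,r)|\ge c_0|B(x,r)|\qquad\text{for all }x\in A,\ 0<r\le r_0 .
\]
Here $c_0,r_0>0$, $|\cdot|$ is Lebesgue measure, and $B(x,r)$ is a Euclidean ball.

\subsection{Margin Assumption for Multiclass Setting}

Let $\Delta(x)$ be the difference between the largest and the second largest of $\eta_1(x),\ldots,\eta_m(x)$.

\begin{assumption}[Margin Assumption]
For some $C_0>0$ and $\alpha\ge0$, the bound $\mb P_X(\Delta(X)\le t)\le C_0t^\alpha$ holds for every $t>0$.
\end{assumption}

Let $\mc P$ be the class of all $\mb P$ that satisfy these three assumptions with fixed parameters. The letter $C$ denotes positive constants that may change from line to line. All constants may depend on the parameters of $\mc P$, on the kernel $K$ and threshold $\tau$ of Section \ref{sec:classifier}, and on the constants in \eqref{eq:regular} below. They never depend on $n$ or $m$.

\section{The One-vs-All Multiclass Plug-in Classifier}\label{sec:classifier}

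Given estimators $\wh\eta_1,\ldots,\wh\eta_m$, the plug-in classifier is $\wh f_n(x)=\arg\max_j\wh\eta_j(x)$, with ties resolved by the smallest index. As in \cite{Dinh}, we estimate $\eta_j$ by local polynomial regression on the binary labels $\mb 1_{\{Y_i=j\}}$.

Fix a kernel $K$ such that $K(u)\ge c\mb 1_{\{\|u\|\le c\}}$ for some $c>0$, and such that $\bar K(u)\triangleq(1+\|u\|^{2\beta})K(u)$ is bounded and integrable. The Gaussian kernel is an example. For a bandwidth $h>0$, a multi-index $s$ and $1\le j\le m$, let
\[
\phi_{x,0,s}(Z_i)\triangleq\Big(\frac{X_i-x}h\Big)^{s}K\Big(\frac{X_i-x}h\Big),\qquad
\phi_{x,j,s}(Z_i)\triangleq\mb 1_{\{Y_i=j\}}\phi_{x,0,s}(Z_i),
\]
and define
\[
\wh{\mb B}\triangleq\Big(\frac1{nh^d}\sum_{i=1}^n\phi_{x,0,s+s'}(Z_i)\Big)_{|s|,|s'|\le p},\qquad
\wh{\mb c}_j\triangleq\Big(\frac1{nh^d}\sum_{i=1}^n\phi_{x,j,s}(Z_i)\Big)_{|s|\le p}.
\]
The estimator $\wh\eta^{\,h}_j(x)$ is the coordinate $s=0$ of $\wh{\mb B}^{-1}\wh{\mb c}_j$, clipped to $[0,1]$. It is $0$ if $\wh{\mb B}$ is singular. Its random error is controlled by
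\[
D_h(x)\triangleq\max_{0\le j\le m,\ |s|\le2p}\Big|\frac1{nh^d}\sum_{i=1}^n\big[\phi_{x,j,s}(Z_i)-\mb E\phi_{x,j,s}(Z_i)\big]\Big| .
\]
The next lemma is a deterministic form of the argument in \cite{AT}. It is proved in Section \ref{pf:lp}.

\begin{lemma}\label{lem:lp}
Let $h_0\triangleq\min\{1,r_0/c\}$. There is a constant $C_4$, depending only on $\beta,L,d,K$ and the strong density parameters, such that for all $x\in A$ and $0<h\le h_0$,
\[
\max_j|\wh\eta^{\,h}_j(x)-\eta_j(x)|\le C_4\big(h^\beta+\rho_n+D_h(x)\big).
\]
\end{lemma}

Besides fixed bandwidths, we consider the following \emph{data-driven bandwidth}. Fix $\tau\ge9C_4$ and let $h_l\triangleq2^{-l/\beta}h_0$. At the point $x$, use $h_{\wh l(x)}$, where $\wh l(x)$ is the largest $l\in\{0,\ldots,\lceil\log_2n\rceil\}$ such that
\begin{equation}\label{eq:rule}
\max_j\big|\wh\eta_j^{\,h_i}(x)-\wh\eta_j^{\,h_{i-1}}(x)\big|\le\tau h_i^\beta\qquad\text{for all }1\le i\le l .
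\end{equation}
In words, the bandwidth is decreased until the estimate moves by more than smoothness can explain. The rule uses no information about the margin, the dependence, or the drift.

\section{Optimal Learning For Strongly Mixing Data}\label{sec:mixing}

For $\sigma$-algebras $\mc F$ and $\mc G$, let $\mix(\mc F,\mc G)$ be the supremum of $|\Pr(F\cap G)-\Pr(F)\Pr(G)|$ over $F\in\mc F$ and $G\in\mc G$. The strong mixing coefficients are
\[
\mix(k)\triangleq\sup_{i\ge1}\mix\big(\sigma(Z_1,\ldots,Z_i),\,\sigma(Z_{i+k},Z_{i+k+1},\ldots)\big),\qquad k\ge1 .
\]
An \emph{envelope} is a nonincreasing sequence $a(k)\ge0$ with $a(0)=1$, extended to real $v\ge0$ by $a(v)=a(\lfloor v\rfloor)$. Throughout, we assume that $\mix(k)\le a(k)$ for all $k\ge1$. The envelope is \emph{regular} if, for some $C_a\ge1$ and $\gamma_0\in(0,1)$,
\begin{equation}\label{eq:regular}
a(v)\le C_a\,(v'/v)^{\gamma_0}\,a(v')\qquad\text{whenever }v\ge v'\ge1 .
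\end{equation}
This holds for $\min\{1,C_1\exp(-C_2k^{C_3})\}$ and $\min\{1,C_1k^{-\gamma}\}$ with arbitrary positive parameters. It also holds for the envelope of independent data, which vanishes for $k\ge1$.

Let $t_n$ be the solution $t\in(0,1]$ of
\begin{equation}\label{eq:critical}
\frac1{nt^{1+d/\beta}}\int_0^{nt^{1+d/\beta}}\min\{1,\,t^{-\alpha}a(v)\}\,dv=t .
\end{equation}
The left side is continuous and nonincreasing in $t$, is at most $1$, and equals $1$ for small $t$. Hence the solution exists and is unique. Put $\lambda_n\triangleq nt_n^{1+d/\beta}$. Then $1\le\lambda_n\le n$, since $\lambda_n<1$ would force $t_n=1$. We define the effective sample size by
\[
n_*\triangleq n\Big/\int_0^{\lambda_n}\min\{1,\,t_n^{-\alpha}a(v)\}\,dv\ \le\ n .
\]
By \eqref{eq:critical}, $t_n=n_*^{-\beta/(2\beta+d)}\ge n^{-1/2}$. For independent data, $n_*=n$.

We begin with the lemmas that lead to the upper bound. The first is the covariance inequality of Dehling and Philipp \cite{DP}, a consequence of Grothendieck's inequality.

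\begin{lemma}\label{lem:DP}
Let $\xi,\xi'$ be random elements of a separable real Hilbert space with $\|\xi\|\le M$ and $\|\xi'\|\le M'$ almost surely. Then
\[
|\mb E\langle\xi,\xi'\rangle-\langle\mb E\xi,\mb E\xi'\rangle|\le10\,MM'\,\mix(\sigma(\xi),\sigma(\xi')).
\]
\end{lemma}

The next lemma is our main tool, and is proved in Section \ref{pf:FN}. Its remainder is proportional to the $L^1$ norm $\Gamma$ of one summand, which will be of order $h^d$. Integrating a scalar inequality for variables bounded by $1$ would give $\nu(\Theta)$ in place of $\Gamma$.

\begin{lemma}\label{lem:FN}
Let $\nu$ be a finite Borel measure on a Borel subset $\Theta$ of a Euclidean space. Let $W_i(\theta)$ be a jointly measurable function of $(\theta,Z_i)$ with $\mb EW_i(\theta)=0$, $|W_i(\theta)|\le1$ and $\int|W_i|\,d\nu\le\Gamma$. For integers $b,r\ge1$, put
\[
S(\theta)\triangleq\sum_{i=1}^nW_i(\theta),\qquad
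V(\theta)\triangleq\sum_{i,l\le n,\ |i-l|<b}|\Cov(W_i(\theta),W_l(\theta))| .
\]
Then, for all $y\ge24rb$ and a constant $C(r)$ depending only on $r$,
\[
\int\Pr(|S|\ge y)\,d\nu\le C(r)\int\min\Big\{\frac V{y^2},\Big(\frac V{y^2}\Big)^r\Big\}d\nu+\frac{240\,n\Gamma}y\sum_{j\ge0}a(2^{j/2}b).
\]
\end{lemma}

Applied to the local polynomial statistics, this gives a tail bound for all classes at once. The proof is in Section \ref{pf:tail}.

\begin{lemma}\label{lem:tail}
Let $a$ be regular. For each integer $r\ge1$ there is a constant $C$ such that, for all $h\ge t_n^{1/\beta}$, all $u\ge t_n$ and all Borel sets $G\subseteq A$,
\[
\int_G\Pr(D_h(x)>u)\,d\mb P_X(x)\le C\,\mb P_X(G)\Big(\frac{t_n}u\Big)^r+C\,t_n^\alpha\Big(\frac{t_n}u\Big)^{1+\gamma_0}.
\]
\end{lemma}

The last lemma converts this bound into a bound on the excess risk. It is proved in Section \ref{pf:risk}.

\begin{lemma}\label{lem:risk}
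Let $a$ be regular. The plug-in classifier with bandwidth $t_n^{1/\beta}$ and the plug-in classifier with the data-driven bandwidth both satisfy $\mc E(\wh f_n)\le C(t_n+\rho_n)^{1+\alpha}$ for all $\mb P\in\mc P$ and $n\ge1$.
\end{lemma}

Let $\mc M_n(a)\triangleq\inf_{\wh f_n}\sup\mc E(\wh f_n)$, where the infimum is over all classifiers and the supremum is over all stationary sequences with marginal $\mb P\in\mc P$ and $\mix(k)\le a(k)$. A lower bound needs some condition on the parameters, because $\mc P$ can be empty. We use
\begin{equation}\label{eq:rich}
\begin{gathered}
\alpha\beta\le d,\qquad C_0\ge C_0^*,\qquad r_0\le1,\\
c_0\le(16\sqrt d)^{-d},\qquad \mu_{\min}\le3/4,\qquad\mu_{\max}\ge16^d,
\end{gathered}
\end{equation}
where $C_0^*$ depends only on $\alpha,\beta,L,d$. We can now state the main theorem. Part (i) is Lemma \ref{lem:risk} with $\rho_n=0$, and part (ii) is proved in Section \ref{pf:lower}.

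\begin{theorem}\label{thm:main}
There are constants $C_5,C_6>0$ such that the following hold for all $n\ge1$ and $m\ge2$.
\begin{enumerate}
\item[(i)] Let $a$ be regular and let every $Z_i$ have law $\mb P\in\mc P$. The one-vs-all plug-in classifier, with either $h=n_*^{-1/(2\beta+d)}$ or the data-driven bandwidth, satisfies
\[
\mc E(\wh f_n)\le C_5\,n_*^{-\beta(1+\alpha)/(2\beta+d)} .
\]
\item[(ii)] Under \eqref{eq:rich}, for every envelope $a$,
\[
\mc M_n(a)\ge C_6\,n_*^{-\beta(1+\alpha)/(2\beta+d)} .
\]
\end{enumerate}
\end{theorem}

Solving \eqref{eq:critical} gives explicit rates. The computation is in Section \ref{pf:cor}.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:rich}, let $n\to\infty$, and allow the implied constants to depend on $a$. If $a(k)=\min\{1,C_1\exp(-C_2k^{C_3})\}$ for $k\ge1$, then
\[
\mc M_n(a)\asymp
\begin{cases}
\big((\log n)^{1/C_3}/n\big)^{\beta(1+\alpha)/(2\beta+d)}&\text{if }\alpha>0,\\
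n^{-\beta/(2\beta+d)}&\text{if }\alpha=0 .
\end{cases}
\]
If $a(k)=\min\{1,C_1k^{-\gamma}\}$ for $k\ge1$, then
\[
\mc M_n(a)\asymp
\begin{cases}
n^{-\beta(1+\alpha)/(2\beta+d+\alpha\beta/\gamma)}&\text{if }\gamma>1,\\
\big((\log n)/n\big)^{\beta(1+\alpha)/(2\beta+d+\alpha\beta)}&\text{if }\gamma=1,\\
n^{-\beta(1+\alpha)/(\beta+d+(1+\alpha)\beta/\gamma)}&\text{if }0<\gamma<1 .
\end{cases}
\]
The upper bounds hold without \eqref{eq:rich}.
\end{corollary}

With exponential mixing, the rate is therefore faster than $n^{-1/2}$ when $\alpha\beta>d/2$, and faster than $n^{-1}$ when $(\alpha-1)\beta>d$. These are the iid thresholds, whatever the value of $C_3$. By comparison, the bound of \cite{Dinh} is faster than $n^{-1/2}$ only when $2(\alpha-1/C_3)\beta>(1+1/C_3)d$. With polynomial mixing and $\gamma>1$, the corresponding condition is $(2-1/\gamma)\alpha\beta>d$.

\section{Optimal Learning From a Drifting Concept}\label{sec:drift}

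We now let the label distributions change over time while the data remain dependent. Suppose that, for some $\zeta>0$ and $C_7\ge1$,
\begin{equation}\label{eq:drift}
\max_j\|\eta_j^i-\eta_j\|_\infty\le C_7\,i^{-\zeta}\qquad\text{for all }i\ge1 .
\end{equation}
Let $\mc M_n(a,\zeta)$ be the minimax excess risk over all $\mb P\in\mc P$ and all sequences that satisfy $X_i\sim\mb P_X$, $\mix(k)\le a(k)$ and \eqref{eq:drift}. Constants in this section may also depend on $\zeta$ and $C_7$.

Condition \eqref{eq:drift} gives $\rho_n\le Cn^{-\min\{\zeta,1/2\}}\le C(n^{-\zeta}+t_n)$. Hence Lemma \ref{lem:risk} yields the upper bound in the next theorem. The lower bound is proved in Section \ref{pf:lower}.

\begin{theorem}\label{thm:drift}
Let $a$ be regular and assume \eqref{eq:drift}. Both classifiers of Theorem \ref{thm:main} satisfy
\[
\mc E(\wh f_n)\le C\big(n_*^{-\beta(1+\alpha)/(2\beta+d)}+n^{-\zeta(1+\alpha)}\big).
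\]
Under \eqref{eq:rich}, $\mc M_n(a,\zeta)$ is of the same order as the right side.
\end{theorem}

For independent data, under \eqref{eq:rich}, the iid rate is thus attainable if and only if $\zeta\ge\beta/(2\beta+d)$. The sufficient condition in \cite{Dinh} is $\zeta\ge(\beta+d)/(2\beta+d)$.

\section{Remarks}

If $\alpha>0$ and $a$ is a regular envelope with $a(k)>0$ for all $k$, then $n_*/n\to0$. Under \eqref{eq:rich}, no such mixing rate, however fast, preserves the iid learning rate. If $\alpha=0$, then $n_*\asymp n$ exactly when $\sum_ka(k)<\infty$. Both facts follow from \eqref{eq:T} below.

The sequences in our lower bound also have absolute regularity coefficients at most $a(k)$. The minimax rates are therefore unchanged under that stronger notion of mixing. These sequences repeat observations, which the assumptions of \cite{Dinh} allow. Further assumptions, such as bounded joint densities, may lead to better rates.

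We do not claim optimality when $\alpha\beta>d$. The upper bound does not cover envelopes that decay more slowly than every power of $k$. The data-driven bandwidth needs $\beta$ and an upper bound on $C_4$.

\section{Technical Proofs}

In this section we write $t=t_n$, $q=t^\alpha$ and $\lambda=\lambda_n$, unless stated otherwise. Let
\[
\Psi(y)\triangleq\frac1y\int_0^y\min\{q,a(v)\}\,dv .
\]
This function is nonincreasing, and \eqref{eq:critical} says that $\Psi(\lambda)=tq$.

\subsection{Proof of Lemma \ref{lem:lp}}\label{pf:lp}

Let $\Phi(u)\triangleq(u^s)_{|s|\le p}$, let $M$ be its dimension, and let $\bar\eta_j\triangleq n^{-1}\sum_i\eta^i_j$. Then
\begin{align*}
\mb B\triangleq\mb E\wh{\mb B}&=\int\Phi(u)\Phi(u)^\top K(u)\mu(x+hu)\,du,\\
\mb c_j\triangleq\mb E\wh{\mb c}_j&=\int\bar\eta_j(x+hu)\Phi(u)K(u)\mu(x+hu)\,du .
\end{align*}
The smallest eigenvalue of $\mb B$ is at least a constant $c_1>0$ \cite[Eq.~(6.2)]{AT}. Indeed, for a unit vector $w$ we have $w^\top\mb Bw\ge c\mu_{\min}\int_E(w^\top\Phi)^2$, where $E=\{u\in B(0,c):x+hu\in A\}$ has measure at least $c_0|B(0,c)|$. By compactness of the unit sphere, the measure of $\{u\in B(0,c):|w^\top\Phi(u)|\le\epsilon\}$ tends to $0$ with $\epsilon$, uniformly in $w$.

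Write the Taylor polynomial of $\eta_j$ at $x$, evaluated at $x+hu$, as $\theta_j^\top\Phi(u)$. The coordinate $s=0$ of $\theta_j$ is $\eta_j(x)$, and
\[
|\bar\eta_j(x+hu)-\theta_j^\top\Phi(u)|\le\rho_n+Lh^\beta\|u\|^\beta .
\]
Since $\bar K$ is integrable, $\|\mb c_j-\mb B\theta_j\|\le C(\rho_n+h^\beta)$ and $\|\mb c_j\|\le C$. So $\bar\theta_j\triangleq\mb B^{-1}\mb c_j$ satisfies $\|\bar\theta_j-\theta_j\|\le C(\rho_n+h^\beta)$ and $\|\bar\theta_j\|\le C$.

If $MD_h(x)>c_1/2$, the lemma holds because the error is at most $1$. Otherwise, in operator norm, $\|\wh{\mb B}-\mb B\|\le MD_h(x)\le c_1/2$ and $\|\wh{\mb B}^{-1}\|\le2/c_1$. Therefore
\[
\|\wh{\mb B}^{-1}\wh{\mb c}_j-\bar\theta_j\|=\big\|\wh{\mb B}^{-1}\big[(\wh{\mb c}_j-\mb c_j)-(\wh{\mb B}-\mb B)\bar\theta_j\big]\big\|\le CD_h(x).
\]
Clipping does not increase the error, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:FN}}\label{pf:FN}

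Since $|S|\le n$, we may assume $b\le n$. Set $W_i=0$ for $i\notin\{1,\ldots,n\}$, and write $S_I=\sum_{i\in I}W_i$. For bounded, jointly measurable random functions $U,U'$ on $\Theta$, define
\[
\dist(U,U')\triangleq\sup_z\Big|\int\big[\mb E(U-z)_+-\mb E(U'-z)_+\big]\,d\nu\Big|,
\]
where $z$ ranges over bounded measurable nonrandom functions on $\Theta$. This quantity satisfies the triangle inequality. If $T$ is independent of $(U,U')$, conditioning on $T$ gives
\begin{equation}\label{eq:shift}
\dist(U+T,U'+T)\le\dist(U,U').
\end{equation}

\emph{Step 1: separating two sums.} Let $U$ be a function of $(Z_i)_{i\le l}$ and $U'$ a function of $(Z_i)_{i\ge l+k}$. Suppose that $\int|U|\,d\nu\le M$ and $\int|U'|\,d\nu\le M$. Let $U''$ be a copy of $U'$ that is independent of $U$. We claim that
\begin{equation}\label{eq:two}
\dist(U+U',U+U'')\le10\,M\,a(k).
\end{equation}
For real $x,x'$, let $\chi_{x,x'}(w)\triangleq\mb 1_{\{w<x'\}}-\mb 1_{\{w<x\}}$, so that $\int\chi_{x,x'}^2\,dw=|x'-x|$. For real $u,u',z$,
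\[
(u+u'-z)_+-(u'-z)_+=\int\chi_{0,u}(w)\mb 1_{\{w\ge z-u'\}}\,dw .
\]
Subtracting the same identity with $u'=0$ gives
\[
(u+u'-z)_+=(u-z)_++(u'-z)_+-(-z)_++\int\chi_{0,u}(w)\,\chi_{z-u',z}(w)\,dw .
\]
Consider the random elements $\xi=\chi_{0,U(\theta)}(w)$ and $\xi'=\chi_{z(\theta)-U'(\theta),z(\theta)}(w)$ of $L^2(\nu\otimes dw)$. Their squared norms are at most $M$. The first three terms above have the same expectations for $(U,U')$ and for $(U,U'')$. Hence
\[
\int\big[\mb E(U+U'-z)_+-\mb E(U+U''-z)_+\big]d\nu=\mb E\langle\xi,\xi'\rangle-\langle\mb E\xi,\mb E\xi'\rangle,
\]
and Lemma \ref{lem:DP} proves \eqref{eq:two}.

\emph{Step 2: separating many blocks.} Let $I_0=\{1,\ldots,b\}$ and $\ell_0=b$, and define
\[
g_j=\lceil2^{j/2}\rceil b,\qquad I_{j+1}=I_j\cup(I_j+\ell_j+g_j),\qquad\ell_{j+1}=2\ell_j+g_j .
\]
The set $I_j\subseteq\{1,\ldots,\ell_j\}$ consists of $2^j$ blocks of length $b$. Moreover,
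\[
\frac{\ell_j}{2^jb}=1+\sum_{i<j}\frac{\lceil2^{i/2}\rceil}{2^{i+1}}\le1+\sum_{i\ge0}2^{-i/2}<5 .
\]
For $s\in\bb Z$, let $S^*_{I_j+s}$ be the sum of independent copies of the $2^j$ block sums that make up $S_{I_j+s}$. Put $e_j\triangleq\sup_s\dist(S_{I_j+s},S^*_{I_j+s})$, so that $e_0=0$. Each half of $S_{I_{j+1}+s}$ has $L^1(\nu)$ norm at most $2^jb\Gamma$. We make the halves independent by \eqref{eq:two}, and then replace them one at a time using \eqref{eq:shift}. This gives
\[
e_{j+1}\le10\cdot2^jb\Gamma\,a(2^{j/2}b)+2e_j .
\]
Let $J\ge0$ be the smallest integer with $N\triangleq2^Jb\ge n$. Then $N\le2n$, and
\begin{equation}\label{eq:many}
e_J\le5N\Gamma\sum_{j<J}a(2^{j/2}b)\le10\,n\Gamma\sum_{j\ge0}a(2^{j/2}b).
\end{equation}

\emph{Step 3: the independent sum.} Fix $\theta$ and $s$. The variable $S^*=S^*_{I_J+s}(\theta)$ is a sum of independent centered variables bounded by $b$, and its variance is at most $V=V(\theta)$. We may assume $V>0$. Bennett's inequality \cite{Be} implies that, for $x>0$ and $M\ge b$,
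\[
\Pr(S^*\ge x)\le\exp\Big(-\frac x{2M}\log\Big(1+\frac{xM}V\Big)\Big).
\]
For $x\ge2rb$, the choice $M=x/(2r)$ gives the bound $(2rV/x^2)^r$. Chebyshev's inequality gives the bound $V/x^2$. Integrating over $x\ge y_0\triangleq y/12\ge2rb$, we get
\begin{equation}\label{eq:indep}
\mb E(S^*-y_0)_+\le y_0\min\{V/y_0^2,\ (2rV/y_0^2)^r\}.
\end{equation}

\emph{Step 4: averaging over shifts.} As $s$ runs through the $6N$ integers $1-5N,\ldots,N$, each $i\in\{1,\ldots,n\}$ belongs to $I_J+s$ exactly $N$ times. Thus $S/6$ is the average of the sums $S_{I_J+s}$. By convexity,
\[
\Pr(S\ge y)\le\frac1{y_0}\mb E(S/6-y_0)_+\le\frac1{6Ny_0}\sum_{s=1-5N}^{N}\mb E(S_{I_J+s}-y_0)_+ .
\]
Integrate with respect to $\nu$ and apply \eqref{eq:many} and \eqref{eq:indep}. Adding the same bound for $-S$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{pf:tail}

We first note that $a(\lambda)\le tq$. This is clear if $t=1$. Otherwise it follows from $\min\{q,a(\lambda)\}\le\Psi(\lambda)=tq<q$. Hence \eqref{eq:regular} gives, for $y\ge\lambda$,
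\begin{equation}\label{eq:decay}
a(y)\le Ctq\Big(\frac\lambda y\Big)^{\gamma_0},\qquad
\Psi(y)\le\frac\lambda y\,tq+\frac1y\int_\lambda^ya(v)\,dv\le Ctq\Big(\frac\lambda y\Big)^{\gamma_0}.
\end{equation}

Let $\theta=(x,j,s)$ range over $A\times\{0,\ldots,m\}\times\{s:|s|\le2p\}$. Let $\nu$ be the product of $\mb P_X$ and the counting measures, and set
\[
W_i(\theta)\triangleq\frac{\phi_\theta(Z_i)-\mb E\phi_\theta(Z_i)}{2\|\bar K\|_\infty}\in[-1,1].
\]
Each example has only one label, so $\sum_{j=0}^m|\phi_{x,j,s}(Z_i)|\le2\bar K((X_i-x)/h)$. Since $\mu\le\mu_{\max}$ and $\bar K$ is integrable, we obtain
\begin{equation}\label{eq:norms}
\int W_i^2\,d\nu\le\int|W_i|\,d\nu\le Ch^d,\qquad\sup_x\sum_{j,s}\mb EW_i(x,j,s)^2\le Ch^d,
\end{equation}
with constants free of $m$. It follows that, for every Borel set $F\subseteq A$,
\begin{equation}\label{eq:cov}
\int_{\{x\in F\}}|\Cov(W_i,W_l)|\,d\nu\le Ch^d\min\{\mb P_X(F),\,a(|i-l|)\}.
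\end{equation}
The bound with $\mb P_X(F)$ comes from the second part of \eqref{eq:norms}, and it also covers the case $i=l$. For $i\ne l$, the bound with $a(|i-l|)$ comes from the first part of \eqref{eq:norms} and Lemma \ref{lem:DP} in $L^2(\nu)$. There we take $\xi'=W_l$, and we take $\xi(\theta)$ to be $W_i(\theta)$ times the nonrandom sign of $\Cov(W_i(\theta),W_l(\theta))$.

Let $C_*\triangleq\max\{1,96r\|\bar K\|_\infty\}$. If $u<C_*t$, the lemma follows by bounding the probability by $1$. Otherwise, put $b\triangleq\lceil nh^du/C_*\rceil$ and $y\triangleq24rb$. Since $nh^du/C_*\ge\lambda u/(C_*t)\ge\lambda\ge1$, we have
\begin{equation}\label{eq:b}
\frac\lambda b\le\frac{C_*t}u\le1,\qquad\frac{nh^d}b\le\frac{C_*}u,\qquad y\le\frac{nh^du}{2\|\bar K\|_\infty}.
\end{equation}
In particular, $D_h(x)>u$ implies $|S(x,j,s)|\ge y$ for some $(j,s)$. Let $v(x)\triangleq y^{-2}\sum_{j,s}V(x,j,s)$. We use a union bound and apply Lemma \ref{lem:FN} on $\{x\in G\}$ with $\Gamma=Ch^d$. By \eqref{eq:decay} and \eqref{eq:b}, the remainder is at most $Cu^{-1}tq(\lambda/b)^{\gamma_0}$. Therefore
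\begin{equation}\label{eq:tail}
\int_G\Pr(D_h>u)\,d\mb P_X\le C\int_G\min\{v,v^r\}\,d\mb P_X+Cq\,(t/u)^{1+\gamma_0}.
\end{equation}

It remains to show that $v$ is large only on a small set. By \eqref{eq:cov}, \eqref{eq:b} and \eqref{eq:decay}, every Borel set $F\subseteq A$ satisfies
\begin{align*}
\int_Fv\,d\mb P_X&\le\frac{Cnh^d}{b^2}\sum_{k=0}^{b-1}\min\{\mb P_X(F),a(k)\}\\
&\le\frac Cu\max\Big\{1,\frac{\mb P_X(F)}q\Big\}\Psi(b)\ \le\ \epsilon\max\{q,\mb P_X(F)\},
\end{align*}
where $\epsilon$ is a constant multiple of $(t/u)^{1+\gamma_0}$. Take $F=\{v>2\epsilon\}$. The left side is then at least $2\epsilon\mb P_X(F)$, which forces $\mb P_X(F)\le q$. Hence $\int_Fv\,d\mb P_X\le\epsilon q$, and
\[
\int_G\min\{v,v^r\}\,d\mb P_X\le\epsilon q+(2\epsilon)^r\,\mb P_X(G).
\]
Substituting this into \eqref{eq:tail} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:risk}}\label{pf:risk}

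The excess risk is at most $1$, so we may assume $t+\rho_n\le h_0^\beta$. Let $\mathrm{err}(x)\triangleq\max_j|\wh\eta_j(x)-\eta_j(x)|$ for the estimator under consideration. We will choose nonrandom levels $u_k=2^ku_0$ with $t\le u_0\le2(t+\rho_n)$, nonrandom bandwidths $h(k)\ge t^{1/\beta}$, and a constant $C'$ with the following property. For every sample and every $x\in A$, there is $k\ge0$ such that
\begin{equation}\label{eq:level}
\mathrm{err}(x)\le C'u_k,\quad\text{and either }k=0\text{ or }D_{h(k)}(x)>u_k .
\end{equation}

For the fixed bandwidth $h=t^{1/\beta}$, take $u_0=t+\rho_n$ and $h(k)=h$. Let $k\ge0$ be the smallest integer with $D_h(x)\le2u_k$. Then Lemma \ref{lem:lp} gives \eqref{eq:level} with $C'=3C_4$.

For the data-driven bandwidth, let $l_*$ be the largest integer $l\ge0$ with $h_l^\beta\ge t+\rho_n$. Since $t\ge n^{-1/2}$, we have $l_*\le\log_2n$. Take $u_0=h_{l_*}^\beta$ and $h(k)=u_k^{1/\beta}$, so that $h(k)=h_{l_*-k}$ for $k\le l_*$. Let $k$ be the largest integer in $\{1,\ldots,l_*\}$ with $D_{h(k)}(x)>u_k$, and let $k=0$ if there is none. If $k=l_*$, then $\mathrm{err}(x)\le1=h_0^{-\beta}u_k$. Otherwise, put $l=l_*-k-1\ge0$. For $0\le i\le l$ we have $D_{h_i}(x)\le h_i^\beta$, so Lemma \ref{lem:lp} bounds the error at bandwidth $h_i$ by $3C_4h_i^\beta$. As $h_{i-1}^\beta=2h_i^\beta$ and $\tau\ge9C_4$, condition \eqref{eq:rule} holds for this $l$. Thus $\wh l(x)\ge l$, and
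\[
\mathrm{err}(x)\le3C_4h_l^\beta+\tau\sum_{i>l}h_i^\beta=2(3C_4+\tau)u_k .
\]
This proves \eqref{eq:level} in both cases.

The integrand in \eqref{eq:excess} is at most $2\,\mathrm{err}(x)$, and it is either $0$ or at least $\Delta(x)$. Let $G_k\triangleq\{x\in A:\Delta(x)\le2C'u_k\}$, so that $\mb P_X(G_k)\le Cu_k^\alpha$. By \eqref{eq:level} and Lemma \ref{lem:tail} with $r=\lceil\alpha\rceil+2$,
\begin{align*}
\mc E(\wh f_n)&\le2C'u_0\,\mb P_X(G_0)+\sum_{k\ge1}2C'u_k\int_{G_k}\Pr(D_{h(k)}(x)>u_k)\,d\mb P_X(x)\\
&\le Cu_0^{1+\alpha}+Ct^{1+\alpha}\sum_{k\ge1}\big[t/u_k+(t/u_k)^{\gamma_0}\big]\ \le\ Cu_0^{1+\alpha}.
\end{align*}
Since $u_0\le2(t+\rho_n)$, the lemma follows. \qed

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:main} and \ref{thm:drift}}\label{pf:lower}

We use Assouad's method, as in \cite{AT}. In Steps 1 and 2, $t\in(0,1]$ is arbitrary and $q=t^\alpha$.

\emph{Step 1: a family of test distributions.} Put
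\[
N\triangleq\lfloor q^{1/d}t^{-1/\beta}\rfloor,\qquad h\triangleq t^{1/\beta}/4,\qquad\varrho\triangleq Nh .
\]
Since $\alpha\beta\le d$, we have $N\ge1$, and so $q^{1/d}/8\le\varrho\le q^{1/d}/4$. Divide $[0,\varrho]^d$ into $N^d$ cubes of side $h$ with centers $x_l$. Let $Q_l$ be the closed cube of side $h/2$ centered at $x_l$, and set
\[
H\triangleq\bigcup_lQ_l,\qquad O\triangleq[0,1]^d\setminus[0,2\varrho)^d,\qquad A\triangleq H\cup O .
\]
Given $\omega\in[q/8,q/4]$, let $\mb P_X$ spread mass $\omega$ uniformly on $H$ and mass $1-\omega$ uniformly on $O$. Since $|H|=(\varrho/2)^d$ and $1/2\le|O|\le1$, the density lies in $[3/4,16^d]$ on $A$.

We claim that, for $x\in A$ and $0<r\le1$, the cube $x+[-r,r]^d$ meets $A$ in measure at least $(r/8)^d$. For $x\in O$ this holds because $O$ is a union of boxes with all sides at least $1/2$. For $x\in H$ there are three cases.
\begin{itemize}
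\item If $r\le\varrho$, note that $H$ is a product of $d$ copies of a union of intervals of length $h/2$ with period $h$. In each coordinate, the intersection has length at least $r/2$ when $r<h$, and at least $\lfloor r/h\rfloor h/2\ge r/4$ otherwise.
\item If $\varrho<r\le4\varrho$, the cube contains $H$.
\item If $r>4\varrho$, the cube contains $[2\varrho,r]^d\subseteq O$.
\end{itemize}
The claim follows, and so does the strong density assumption under \eqref{eq:rich}.

Fix a smooth function $\psi:\bb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. Fix also a smooth, compactly supported $\psi_0:\bb R\to[0,1]$ that equals $1$ on $[-1,1]$. With $x^{(i)}$ denoting the coordinates of $x$, let
\[
g(x)\triangleq\sum_{i=1}^d(x^{(i)}-\varrho)_+^\beta\,\psi_0(x^{(i)}-\varrho).
\]
For a small constant $\kappa>0$, an amplitude $\delta\in[\kappa t/4,2\kappa t]$ and $\sigma\in\{-1,1\}^{N^d}$, define $\mb P_\sigma$ by the marginal $\mb P_X$ and
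\[
\eta_1(x)=\frac12+\kappa g(x)+\delta\sum_l\sigma_l\,\psi\Big(\frac{x-x_l}h\Big),\qquad\eta_2=1-\eta_1,\qquad\eta_j=0\ \ (j\ge3).
\]
The functions $g$ and $t\sum_l\sigma_l\psi((\cdot-x_l)/h)$ are bounded, and their derivatives of order $p$ are $(\beta-p)$-H\"older, with constants depending only on $\beta$ and $d$. For the second function, this holds because $t=(4h)^\beta$ and the supports are disjoint. We can therefore fix $\kappa=\kappa(\beta,L,d)\le1/8$ so that $1/4\le\eta_1\le3/4$, all $\eta_j$ belong to $\Sigma(\beta,L,\bb R^d)$, and $2^{d+3}\kappa^2\le1/2$.

On $H$ we have $\Delta=2\delta\ge\kappa t/2$. On $O$ we have $\Delta(x)=2\kappa g(x)\ge2\kappa(\|x\|_\infty/2)^\beta$. So, for $0<u\le1$,
\[
\mb P_X(\Delta\le u)\le t^\alpha\,\mb 1_{\{u\ge\kappa t/2\}}+2^{d+1}(u/2\kappa)^{d/\beta}\le C_0^*u^\alpha
\]
for a constant $C_0^*\ge1$ that depends only on $\alpha,\beta,L,d$. The margin bound is trivial for $u>1$. Hence $\mb P_\sigma\in\mc P$.

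\emph{Step 2: reduction to testing.} Suppose the training sample has law $\mb Q_\sigma$ when the test distribution is $\mb P_\sigma$. Suppose also that $\mb Q_\sigma$ and $\mb Q_{\sigma'}$ are within total variation distance $1/2$ whenever $\sigma$ and $\sigma'$ differ in just one coordinate $l$. For $x\in Q_l$ the two Bayes labels differ, so the probabilities that $\wh f_n(x)$ misses them add up to at least $1/2$. Each miss contributes at least $2\delta$ to the integrand in \eqref{eq:excess}. Averaging over $\sigma$ and integrating over $H$ gives
\begin{equation}\label{eq:assouad}
\max_\sigma\mc E(\wh f_n)\ge\delta\omega/2\ge\kappa\,t^{1+\alpha}/64 .
\end{equation}

\emph{Step 3: a stationary sequence.} Now take $t=t_n$ and $\Lambda\triangleq\lceil\lambda\rceil\le\min\{n,2\lambda\}$. Let $q_k\triangleq\min\{q,a(k)\}$ for $0\le k<\Lambda$, and $q_k\triangleq0$ for $k\ge\Lambda$. For $1\le\ell\le\Lambda$, let $\pi_\ell\triangleq(q_{\ell-1}-q_\ell)/(4\ell)$. Summation by parts gives
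\begin{equation}\label{eq:pi}
\sum_{\ell>k}\ell\pi_\ell=\frac{q_k}4,\qquad\sum_\ell\ell^2\pi_\ell=\frac{\Lambda\Psi(\Lambda)}4\in\Big[\frac{\Lambda tq}8,\frac{\Lambda tq}4\Big].
\end{equation}
At each time $i\in\bb Z$, independently, we start an \emph{episode}. It consists of a type, a length and an example $(X',Y')$ with $Y'\in\{1,2\}$, drawn as follows.
\begin{itemize}
\item With probability $\pi_\ell$, the episode is \emph{hard} and has length $\ell$. Then $X'$ is uniform on $H$, and for $X'\in Q_l$ the label is $1$ with probability $\frac12+\sigma_l\kappa\ell/\Lambda$.
\item With the remaining probability, it is \emph{ordinary} and has length $1$. Then $X'$ is uniform on $O$, and the label is $1$ with probability $\frac12+\kappa g(X')$.
\end{itemize}
An episode of length $\ell$ started at time $i$ covers the times $i,\ldots,i+\ell-1$. Let $Z_i$ be the example of the earliest episode that covers $i$. This defines a stationary sequence.

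Let $w_\ell$ be the probability that $Z_0$ comes from a hard episode of length $\ell$. Such an episode has $\ell$ possible starting times. For each of them, the probability that an earlier episode covers $0$ is at most $\sum_{\ell'}\ell'\pi_{\ell'}\le1/4$. By independence, $\frac34\ell\pi_\ell\le w_\ell\le\ell\pi_\ell$. Conditioning on all types and lengths shows that $Z_0$ has law $\mb P_\sigma$, with
\[
\omega=\sum_\ell w_\ell\in\Big[\frac{3q}{16},\frac q4\Big],\qquad
\delta=\frac\kappa{\Lambda\omega}\sum_\ell\ell w_\ell\in\Big[\frac{3\kappa t}8,\frac{4\kappa t}3\Big].
\]
These values do not depend on $\sigma$ and lie in the ranges allowed in Step 1.

To bound the mixing coefficients, construct $(\widetilde Z_i)_{i\ge k}$ in the same way from the episodes started after time $0$. It is independent of $(Z_i)_{i\le0}$. It equals $(Z_i)_{i\ge k}$ unless some episode started by time $0$ covers $k$. By \eqref{eq:pi}, that event has probability at most $\sum_\ell(\ell-k)_+\pi_\ell\le q_k/4$. So the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ is within total variation distance $q_k/2$ of the product of its marginals. In particular, $\mix(k)\le a(k)$.

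\emph{Step 4: the information bound.} The sample is a function, not depending on $\sigma$, of the at most $2n$ episodes started at times $2-\Lambda,\ldots,n$. For $|e|\le1/4$, the Kullback--Leibler divergence between the Bernoulli laws with parameters $\frac12+e$ and $\frac12-e$ is at most $16e^2$. If $\sigma$ and $\sigma'$ differ in one coordinate, then \eqref{eq:pi} and $N^{-d}q\le2^dt^{d/\beta}$ give
\[
\mathrm{KL}(\mb Q_\sigma,\mb Q_{\sigma'})\le2n\sum_\ell\frac{\pi_\ell}{N^d}\cdot\frac{16\kappa^2\ell^2}{\Lambda^2}
\le\frac{8\kappa^2ntq}{N^d\Lambda}\le2^{d+3}\kappa^2\,\frac{nt^{1+d/\beta}}\lambda\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Now \eqref{eq:assouad} proves Theorem \ref{thm:main}(ii).

\emph{Step 5: drifting data.} Stationary sequences satisfy \eqref{eq:drift}, so $\mc M_n(a,\zeta)\ge\mc M_n(a)$. For the other term, apply Step 1 with $t=n^{-\zeta}$, $\delta=\kappa t$ and $\omega=q/4$. Let the $Z_i$ be independent with $X_i\sim\mb P_X$. Take $\eta^i_1=1-\eta^i_2=\frac12+\kappa g$ for $i\le n$, and $Z_i\sim\mb P_\sigma$ for $i>n$. Then \eqref{eq:drift} holds, and $\mb Q_\sigma$ does not depend on $\sigma$. By \eqref{eq:assouad}, $\mc M_n(a,\zeta)\ge\kappa n^{-\zeta(1+\alpha)}/64$. This completes the proof of Theorem \ref{thm:drift}. \qed

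\subsection{Proof of Corollary \ref{cor:rates}}\label{pf:cor}

By Theorem \ref{thm:main}, it suffices to find the order of $t=t_n$. A regular envelope tends to $0$, so for each fixed argument the left side of \eqref{eq:critical} tends to $0$ as $n\to\infty$. Hence $t\to0$. Let $v_n\ge1$ be the smallest integer with $a(v_n)<t^\alpha$. Once $t<1$ we have $\lambda>v_n$, and
\begin{equation}\label{eq:T}
\frac n{n_*}=nt^{2+d/\beta}=\lambda t=v_n+t^{-\alpha}\int_{v_n}^\lambda a(v)\,dv .
\end{equation}
In particular, $\lambda/v_n\ge1/t\to\infty$.

For the exponential envelope, $v_n\asymp(1+\alpha\log(1/t))^{1/C_3}$. Also, $a(v)\le C(v_n/v)^2t^\alpha$ for $v\ge v_n$, so the right side of \eqref{eq:T} is of order $v_n$. This gives $\log(1/t)\asymp\log n$. Therefore $n_*\asymp n/(\log n)^{1/C_3}$ if $\alpha>0$, and $n_*\asymp n$ if $\alpha=0$.

For the polynomial envelope, $v_n\asymp t^{-\alpha/\gamma}$, and \eqref{eq:T} gives
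\[
nt^{2+d/\beta}\asymp
\begin{cases}
t^{-\alpha/\gamma}&\text{if }\gamma>1,\\
t^{-\alpha}\log(\lambda/v_n)&\text{if }\gamma=1,\\
t^{-\alpha}\,(nt^{1+d/\beta})^{1-\gamma}&\text{if }\gamma<1 .
\end{cases}
\]
When $\gamma=1$, this also reads $t\asymp(v_n/\lambda)\log(\lambda/v_n)$, so that $\log(\lambda/v_n)\asymp\log(1/t)\asymp\log n$. Solving for $t$ in each case and raising it to the power $1+\alpha$ gives the stated rates. \qed

\end{document}
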